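# Regular liftings of equilibrium constraints: construction for polyhedra and classification for cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A complementarity constraint becomes an equality when its two sides are written as $(\max\{0,y\})^2$ and $(\min\{0,y\})^2$. The Lagrange system of this lifted problem is known to be BD-regular at nondegenerate solutions. We determine how far this extends to variational inequality constraints. By a lifting we mean a homeomorphic parametrization of the equilibrium set that is locally $C^{1,1}$ and has a locally $1/2$-Hölder inverse. For every polyhedron, however degenerate, we construct a semialgebraic lifting with the following property: for smooth data and almost all canonical perturbations, the Lagrange system is BD-regular at every local solution. The semismooth Newton method then converges locally at a quadratic rate. For proper cones we prove the converse: a lifting with this property that is definable in an o-minimal structure exists only if the cone is polyhedral. Finally, a proper cone has a lifting with generically nonsingular Clarke Jacobians if and only if it is simplicial.

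**Key words:** mathematical program with equilibrium constraints, lifting, semismooth Newton method, BD-regularity, polyhedral cone, o-minimal structure.

**AMS subject classifications.** 90C33, 90C30, 49J52, 65K05.

## 1 Introduction

This paper is concerned with the *mathematical program with equilibrium constraints* (MPEC)

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=(G(x),H(x))\in\Gamma, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^m$ are at least of class $C^2$, and

$$\Gamma=\{(a,b)\in P\times\mathbb R^m\mid \langle b,a'-a\rangle\ge0\ \ \forall a'\in P\}$$

for a nonempty closed convex set $P\subset\mathbb R^m$. If $P=K$ is a cone with dual $K^*$, the constraint reads $K\ni G(x)\perp H(x)\in K^*$. The choice $K=\mathbb R^m_+$ gives a program with ordinary complementarity constraints (MPCC).

Stein [17] proposed to replace an MPCC by the equality-constrained problem

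$$\min\ f(x)\quad\text{s.t.}\quad \psi(y)-c(x)=0, \tag{1.2}$$

where $\psi$ parametrizes $\Gamma$. His parametrization is twice differentiable, but its Lagrange system is singular whenever lower-level strict complementarity fails. Izmailov, Pogosyan and Solodov [8] gave up the second derivative and used

$$\psi(y)=\big((\max\{0,y\})^2,\ (\min\{0,y\})^2\big). \tag{1.3}$$

They proved that the Lagrange system is then BD-regular under MPCC-LICQ, upper-level strict complementarity and second-order sufficiency. These assumptions are generic, so one fixed parametrization makes almost every MPCC accessible to the semismooth Newton method.

We ask for which other sets $P$ this can be done. The question is already nontrivial for polyhedra. Introducing multipliers for the inequalities that define $P$ produces an MPCC, but MPCC-LICQ fails whenever the active inequalities are linearly dependent. Perturbing $f$, $G$ and $H$ does not remove that dependence. For the semidefinite cone, formula (1.3) makes sense spectrally, but many other parametrizations are conceivable. We therefore consider all parametrizations that share the two metric properties of (1.3).

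**Definition 1.1** A *lifting* is a homeomorphism $\psi=(p,q):\mathbb R^m\to\Gamma$ which has a locally Lipschitz derivative, and whose inverse is locally Hölder continuous with exponent $1/2$. It is *tame* if it is definable in some o-minimal expansion of the real field.

Tame mappings include all semialgebraic ones, and all those defined by finitely many algebraic operations, exponentials, logarithms and case distinctions.

**Definition 1.2** A lifting is *generically BD-regular* if the following holds for all $n$, all $f,c$ of class $C^\infty$, and almost all $(\omega_1,\omega_2)\in\mathbb R^n\times\mathbb R^{2m}$. Every local solution of (1.2), with the data $f-\langle\omega_1,\cdot\rangle$ and $c-\omega_2$, has a multiplier at which the Lagrange system is BD-regular. *Generically CD-regular* liftings are defined likewise, with the Clarke Jacobian in place of the B-differential.

Call a closed convex cone *proper* if it is pointed and has interior points, and *simplicial* if it is a nonsingular linear image of $\mathbb R^m_+$. We prove the following.

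1. Every nonempty polyhedron has a semialgebraic, generically BD-regular lifting. The semismooth Newton method converges locally at a quadratic rate at the corresponding solutions (Theorem 4.1).
2. A proper cone has a tame, generically BD-regular lifting if and only if it is polyhedral (Theorem 5.1).
3. A proper cone has a generically CD-regular lifting, tame or not, if and only if it is simplicial (Theorem 5.2).

The second statement excludes the second-order cones of dimension at least three, the semidefinite cones of order at least two, and the exponential cone. The failure occurs for an open set of linear objectives, at a sharp global minimizer with a unique multiplier. The third statement shows that the use of the B-differential, which is optional for (1.3), is indispensable for every nonsimplicial proper cone.

Smoothing by a change of variables has been studied from other angles. Ohmoto and Shiota [12] and Pawłucki [13] make semialgebraic and definable mappings differentiable by composing them with homeomorphisms. These results give no nonsingularity of second derivatives. Levin, Kileel and Boumal [9] study how smooth lifts transform local minimizers and stationary points. To our knowledge, neither the existence nor the impossibility statements above were known.

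Two ingredients of our construction are borrowed. One is the implicit mollification used by Lieberman [10] to regularize distance functions. The other is the addition of small oscillations with large derivatives, familiar from convex integration [5]. The main difficulty is to make one set of oscillations work for all multipliers and near all faces at once.

Section 2 collects preliminaries. Section 3 contains the construction, and Section 4 applies it to MPEC. The two obstructions are proved in Section 5.

Regarding notation, $\operatorname{ri}$ is the relative interior, $\Pi_X$ is the projection onto $X$, and symmetric matrices are identified with quadratic forms. Homogeneity always means positive homogeneity. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

## 2 Some basic facts about lifted problems and tame mappings

For a locally Lipschitz mapping $\Phi$, the *B-differential* $\partial_B\Phi(u)$ consists of the limits of $\Phi'(u^k)$ along differentiability points $u^k\to u$. Its convex hull is the Clarke Jacobian. A square system is *BD-regular* (*CD-regular*) at $u$ if the former (latter) set contains only nonsingular matrices.

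We use the standard calculus of strongly semismooth mappings [4, Chapter 7] and the following result [14], see also [8, Theorem 3.1].

**Theorem 2.1** *Let $\Phi$ be semismooth and BD-regular at a zero $\bar u$. For $u^0$ close to $\bar u$, the iteration*

$$u^{k+1}=u^k-\Lambda_k^{-1}\Phi(u^k),\qquad \Lambda_k\in\partial_B\Phi(u^k), \tag{2.1}$$

*is well defined and converges to $\bar u$ superlinearly. If $\Phi$ is strongly semismooth at $\bar u$, the rate is quadratic.*

The Lagrange system of (1.2) is

$$\Phi(x,y,\lambda)=\big(f'(x)-c'(x)^{\mathrm T}\lambda,\ \ \psi'(y)^{\mathrm T}\lambda,\ \ \psi(y)-c(x)\big)=0 .$$

Put $\varphi_\lambda=\langle\lambda,\psi\rangle$. Let $\mathcal H(y,\lambda)$ be the compact set of limits of $\varphi_\lambda''(y^k)$, where $y^k\to y$ and $\psi'$ is differentiable at $y^k$. Then $\partial_B\Phi(x,y,\lambda)$ contains the matrices

$$\Lambda=\begin{pmatrix}Q&0&-c'(x)^{\mathrm T}\\0&A&\psi'(y)^{\mathrm T}\\-c'(x)&\psi'(y)&0\end{pmatrix},\qquad A\in\mathcal H(y,\lambda), \tag{2.2}$$

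where $Q$ is the Hessian of $f-\langle\lambda,c\rangle$ at $x$.

We need three facts about tame objects [3]. Tame mappings are piecewise $C^k$ for every $k$. Bounded tame functions of one variable have one-sided limits. The frontier $\operatorname{cl}X\setminus X$ of a nonempty tame set $X$ has smaller dimension than $X$. We say that a property holds at *generic* points if it holds outside a closed tame set of lower dimension. The next lemma is a standard consequence.

**Lemma 2.1** *Let $O\subset\mathbb R^d$ be open and tame. Let $(z,t)\mapsto u_t(z)$ be tame on $O\times(0,1)$, and let $u_t\to u$ pointwise as $t\downarrow0$. Let $X\subset O\times(0,1)$ be a tame null set.*

*Then for generic $z$ and all small $t$, we have $(z,t)\notin X$ and $u_t$ is $C^2$ near $z$. Moreover, $u_t'(z)\to u'(z)$ and $u_t''(z)\to u''(z)$.*

**Proof.** Enlarge $X$ so that it is relatively closed and the family is $C^2$ outside it. The frontier of $X$ has dimension less than $d$. Hence a generic $z$ has a neighborhood $V$ such that $V\times(0,t_0)$ misses $X$ for some $t_0>0$.

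Regard a first partial derivative of $u_t$ as a function on $V\times(0,t_0)$ with values in $[-\infty,\infty]$. Its cluster values at $(z,0)$ form an interval. The frontier of its graph has dimension at most $d$, so this interval is a single point for generic $z$. Thus the derivative converges locally uniformly near generic points. By the mean value theorem, the limit is not infinite on any open set, and where it is finite it is the derivative of $u$. The same argument applies to second derivatives. ∎

Apply the lemma to the difference quotients of a tame mapping at a point of differentiability. It shows that the derivative there is a limit of derivatives at points outside any prescribed tame null set. For the mapping $(y,\lambda)\mapsto\psi'(y)^{\mathrm T}\lambda$, this gives the following.

**Corollary 2.1** *If $\psi$ is tame, every element of $\partial_B\Phi$ has the form (2.2). In the definition of $\mathcal H$, the points $y^k$ may be required to avoid any given tame null set.*

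Finally, Jensen's lemma [2, Lemma A.3], applied to $-u-\|\cdot-\bar z\|^4$, gives the next fact.

**Lemma 2.2** *Let $u$ have a Lipschitz gradient near its local minimizer $\bar z$. Outside any given null set there are points $z^k\to\bar z$ at which $u''(z^k)$ exists, and such that $u''(z^k)$ tends to a positive semidefinite matrix.*

## 3 Squared coordinates on a simplicial fan

Consider a complete simplicial fan in $\mathbb R^d$ with finitely many ray generators $e_v$. We identify each cone $\tau$ of the fan with its set of indices. Its *link* is the set of $v\notin\tau$ for which $\tau\cup\{v\}$ is a cone of the fan.

Every $y$ has a unique representation $y=\sum_v\ell_v(y)e_v$ with nonnegative coefficients supported on a cone. For the fan of orthants, the functions $\ell_v^2$ are the components of (1.3). For other fans they need not even be differentiable. The next proposition supplies a substitute.

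**Proposition 3.1** *There exist nonnegative semialgebraic functions $\beta_v$ on $\mathbb R^d$, homogeneous of degree two and with Lipschitz, strongly semismooth gradients, that have the following properties.*

*(a) $\beta_v$ is positive exactly where $\ell_v$ is. The mapping $h=\sum_v\beta_ve_v$ is a homeomorphism of $\mathbb R^d$. It restricts to a $C^1$-diffeomorphism of $\operatorname{ri}\tau$ for every cone $\tau$, and $\|h(y)-h(y')\|\ge\gamma\|y-y'\|^2$.*

*(b) The $\beta_v$ are $C^2$ outside a closed semialgebraic null cone $\mathcal N$. Let $\bar y\in\operatorname{ri}\tau$, let $\mu_v=0$ for $v\in\tau$, and let $\mu_v>0$ for $v$ in the link of $\tau$. Then every limit of Hessians of $\sum_v\mu_v\beta_v$, at points outside $\mathcal N$ tending to $\bar y$, has kernel exactly $\operatorname{span}\tau$.*

The proof occupies this section. It uses parameters $\varepsilon,\kappa,\delta,\rho,M$, chosen in this order. The numbers $\varepsilon$ and $\delta$ are small, and the others are large.

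### 3.1 Regularized coordinates

Let $L$ be a common Lipschitz constant of the $\ell_v$. Let $g_v$ be the convolution of $\ell_v$ with a $C^3$ probability density that is supported in the $\varepsilon$-ball and is a product of univariate B-splines. Then $g_v$ is $C^3$ and piecewise polynomial on polyhedra. By the Lipschitz property and Euler's identity for $\ell_v$,

$$\|g_v'\|\le L,\qquad |g_v-\ell_v|\le L\varepsilon,\qquad |\langle g_v'(y),y\rangle-g_v(y)|\le L\varepsilon .$$

Hence $g_v$ crosses the level 1 exactly once, and transversally, on every ray where $\ell_v>0$. Define $r_v$ by

$$g_v\big(y/r_v(y)\big)=1\ \text{ if }\ell_v(y)>0,\qquad r_v(y)=0\ \text{ otherwise}.$$

This function is semialgebraic, homogeneous of degree one, and $C^3$ where it is positive. Moreover, $r_v=(1+O(\varepsilon))\ell_v$ and $\|r_v'\|\le2L$.

For $u\ne v$, the derivative of $\ell_v$ along $e_u$ vanishes where $\ell_u>0$. Therefore

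$$r_v'(y)e_u=0\quad\text{if }u\neq v\text{ and }\ell_u(y)>2L\varepsilon\,\ell_v(y)>0. \tag{3.1}$$

On the relative interior of each cone, (3.1) and Euler's identity show that the Jacobian of $\log r$ with respect to $\log\ell$ is $I+O(\varepsilon)$. If the indices are ordered by the size of $\ell_u$, the Jacobian of $r$ with respect to $\ell$ is triangular, with bounded entries and diagonal $1+O(\varepsilon)$. Fix $\varepsilon$ small. Then $r$ is a local coordinate system, with uniformly bounded Jacobian and inverse Jacobian.

At an interior point $y$ of a maximal cone, represent a direction $\eta$ by the numbers

$$\xi_u=r_u'(y)\eta/r_u(y).$$

Here and in the Hessian estimates below, indices range over that cone. We claim that

$$\frac{|r_v''[\eta,\eta]|}{r_v}\le C\sum_{u:\ r_u\le2r_v}\Big(\frac{r_u}{r_v}\Big)^2(\xi_u-\xi_v)^2 . \tag{3.2}$$

By (3.1), we can reduce every coordinate $\ell_u>\ell_v$ to $\ell_v$ without changing $r_v$ or its derivatives. Homogeneity and compactness then give $\|r_v''\|\le C/r_v$. Furthermore, $r_v''$ annihilates $y$ and all $e_u$ with $\ell_u>\ell_v$. Replace $\eta$ by $\eta-\xi_vy$, on which $r_u'$ takes the value $r_u(\xi_u-\xi_v)$. The triangular structure now gives (3.2).

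### 3.2 Definition of the functions

Let $\chi$ be a nondecreasing, piecewise polynomial $C^3$ function equal to 1 on $[0,1/2]$ and to 2 on $[1,\infty)$. For an integer $\kappa$, put

$$k_u=\prod_z\chi(r_z/r_u)^\kappa\qquad\text{where }r_u>0 .$$

Then $2^\kappa\le k_u\le2^{\kappa d}$, and

$$k_z\ge2^\kappa k_u\quad\text{if }0<r_z\le r_u/2. \tag{3.3}$$

Next, put

$$\alpha(t)=\frac{t^2}{(1+t^2/\delta)^2},\qquad f_{vu}=r_v^2\,\alpha(r_u/r_v),$$

with $f_{vu}=0$ if $r_ur_v=0$. We require $d\,2^{\kappa d}\delta\le1$. Note that $|t\alpha'|\le2\alpha$ and $|t^2\alpha''|\le C\alpha$, with an absolute constant $C$. Also,

$$f_{vu}\le\min\{r_u^2,\delta r_v^2\},\qquad 
\Big(\frac{r_z}{r_u}\Big)^2f_{vu}\le f_{vz}\le\Big(\frac{r_u}{r_z}\Big)^2f_{vu}\quad\text{if }0<r_z\le r_u. \tag{3.4}$$

Finally, label the ordered pairs $u\ne z$ by distinct positive integers $j(u,z)$. Choose piecewise quadratic $C^1$ functions $F_{uz}$ that vanish outside $[1/\rho,\rho]$ and satisfy

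$$|F_{uz}|+|F_{uz}'|\le1/M,\qquad |F_{uz}''|=M^{j(u,z)}\ \text{ on }[1/\rho,\rho],$$

the latter except at finitely many breakpoints. To obtain them, split the interval into many equal parts, and give $F_{uz}''$ the signs $+,-,-,+$ on the four quarters of each part.

Define

$$\beta_v=\beta_v^0+\beta_v^1,\qquad 
\beta_v^0=r_v^2+\sum_uf_{vu}k_u,\qquad 
\beta_v^1=\sum_uf_{vu}\sum_{z\ne u}F_{uz}(r_z/r_u). \tag{3.5}$$

Terms with $f_{vu}=0$ are omitted. Let $\mathcal N$ consist of the nonmaximal cones and the points at which some ratio $r_z/r_u$ is a breakpoint of $F_{uz}$.

### 3.3 Hessian estimates

Fix $y\notin\mathcal N$. Call $(u,z)$ an *edge* if $u\neq z$ and $r_z/r_u\in[1/\rho,\rho]$. Call the connected components of the resulting multigraph *clusters*. Put

$$W_v(\eta)=\sum_uf_{vu}\xi_u^2 .$$

The next lemma shows that $\beta_v^0$ has positive curvature in the directions that merely rescale clusters. The oscillations in $\beta_v^1$ will dominate in the remaining directions.

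**Lemma 3.1** *If $\kappa$ is large, and $\rho$ is large in terms of $\kappa$ and $\delta$, then*

$$|(\beta_v^0)''[\eta,\eta]|\le CW_v(\eta), \tag{3.6}$$

$$\Big|(\beta_v^1)''[\eta,\eta]-\sum_{\text{edges }(u,z)}f_{vu}\Big(\frac{r_z}{r_u}\Big)^2F_{uz}''\Big(\frac{r_z}{r_u}\Big)(\xi_z-\xi_u)^2\Big|\le\frac CM\,W_v(\eta), \tag{3.7}$$

*with $C$ independent of $y$ and $M$. If $\xi$ is constant on each cluster, then*

$$(\beta_v^0)''[\eta,\eta]\ge\tfrac12W_v(\eta). \tag{3.8}$$

**Proof.** For a function $T$ of $r$, the chain rule gives

$$(T\circ r)''[\eta,\eta]=\sum_{i,j}r_ir_j\,\partial_i\partial_jT\;\xi_i\xi_j+\sum_ir_i\,\partial_iT\;\frac{r_i''[\eta,\eta]}{r_i}. \tag{3.9}$$

By (3.2) and (3.4), we have $f_{vi}|r_i''[\eta,\eta]|/r_i\le CW_v(\eta)$.

A summand of (3.5) containing $f_{vu}$ depends only on $r_v$, on $r_u$, and on coordinates comparable with $r_u$. For each such index $i$ we have $f_{vu}\le Cf_{vi}$. For $T=f_{vu}k_u$, the coefficients in (3.9) are $O(f_{vu})$. Since $r_v^2$ is a multiple of $f_{vv}$, this proves (3.6). For $T=f_{vu}F_{uz}$, all coefficients other than those containing $F_{uz}''$ are $O(f_{vu}/M)$. This proves (3.7).

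Now let $\xi$ be constant on clusters, let $\rho>2$, and put

$$U=r_v^2\xi_v^2+\sum_uk_uf_{vu}\xi_u^2\ \ge\ W_v(\eta).$$

For the rest of this proof, $C$ is independent of $\kappa$, $\delta$ and $\rho$. We apply (3.9) to $T=\beta_v^0$.

*The first sum* is the second derivative of $T$ along $r_i(1+t\xi_i)$ at $t=0$. Each $k_u$ is locally constant along this line. The term $r_v^2$ contributes $2r_v^2\xi_v^2$. If $u$ is in the cluster of $v$, the second derivative of $f_{vu}$ is $2f_{vu}\xi_u^2$.

If $u$ is in another cluster, that derivative is $f_{vu}$ times a quadratic form in $(\xi_u,\xi_v)$ with bounded coefficients. The coefficient of $\xi_u^2$ is $t^2\alpha''(t)/\alpha(t)$ at $t=r_u/r_v$. It tends to 2 as $t\to0$ and to 6 as $t\to\infty$. For large $\rho$, the derivative is therefore at least $f_{vu}(\xi_u^2-C\xi_v^2)$. In this case we also have $f_{vu}\le r_v^2/\rho^2$. Hence the first sum is at least $U$ when $\rho$ is large.

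*In the second sum*, only indices $z$ in clusters below that of $i$ contribute to the bound (3.2) for $r_i''$. These indices satisfy $r_z<r_i/\rho$.

Differentiating $f_{vu}k_u$ through $k_u$, or through the argument $r_u$ of $f_{vu}$, gives coefficients of size at most $C\kappa k_uf_{vu}$. They belong to indices with $r_u/2\le r_i\le r_u$. By (3.2)–(3.4), their contribution is bounded by

$$C\kappa\sum_u\ \sum_{z:\ r_z<r_u/\rho}k_uf_{vu}\Big(\frac{r_z}{r_u}\Big)^2(\xi_z^2+\xi_u^2)\le C\kappa\,(2^{-\kappa}+\rho^{-2})\,U .$$

The remaining differentiations are with respect to $r_v$. Their total coefficient is at most $Cr_v^2$, by the restriction on $\delta$. If $\rho^{-2}\le\delta$, then $r_z<r_v/\rho$ implies $r_z^2\le4f_{vz}$. So their contribution is bounded by

$$C\sum_{z:\ r_z<r_v/\rho}r_z^2(\xi_z^2+\xi_v^2)\le C(2^{-\kappa}+\rho^{-2})\,U .$$

Choose $\kappa$, and later $\rho$, so that the two bounds add up to at most $U/2$. This proves (3.8). ∎

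Let $\mu\ge0$ be nonzero on the maximal cone containing $y$. Put

$$\varphi=\sum_v\mu_v\beta_v,\qquad w_u=\sum_v\mu_vf_{vu}>0,\qquad W(\eta)=\sum_uw_u\xi_u^2 .$$

**Lemma 3.2** *If $M$ is large, there is $\gamma>0$, independent of $y$ and $\mu$, with the following property. Let $J$ be a nonempty union of clusters. On the subspace $\{\eta\mid\xi_u=0,\ u\notin J\}$, all eigenvalues of $\varphi''(y)$ relative to $W$ have absolute value at least $\gamma$.*

**Proof.** By (3.4), the weights $w_u$ within a cluster agree up to the factor $\rho^{2d}$, whatever $\mu$ is. For an edge $e=(u,z)$, let

$$c_e=w_u(r_z/r_u)^2F_{uz}''(r_z/r_u).$$

In each cluster $B\subset J$, choose a vertex $u_B$ and a spanning tree that maximizes the sum of the labels $j(e)$. For edges of $B$, the number $|c_e|$ is comparable with $w_{u_B}M^{j(e)}$.

On the given subspace, use the coordinates

$$\zeta_B=w_{u_B}^{1/2}\xi_{u_B},\qquad \zeta_e=|c_e|^{1/2}(\xi_z-\xi_u)\quad\text{for tree edges }e=(u,z).$$

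Then $W\le C\|\zeta\|^2$. If all $\zeta_B$ vanish, then $W\le CM^{-1}\|\zeta\|^2$.

The endpoints of an edge outside the tree are joined by a path of tree edges with larger labels. Its term $c_e(\xi_z-\xi_u)^2$ is therefore $O(M^{-1})\|\zeta\|^2$.

By Lemma 3.1, the matrix of $\varphi''$ in these coordinates is

$$\begin{pmatrix}A_0&0\\0&\operatorname{diag}(\pm1)\end{pmatrix}+O(M^{-1/2}),\qquad A_0\succeq\tfrac12I,$$

uniformly in $y$ and $\mu$. For large $M$, its eigenvalues have absolute value at least $1/4$. Since $W\le C\|\zeta\|^2$, the assertion follows. ∎

### 3.4 Proof of Proposition 3.1

*Smoothness.* A summand of (3.5) containing $f_{vu}$ has a locally Lipschitz gradient on the open set $\{r_ur_v>0\}$. Its Hessian is bounded there almost everywhere, by the proof of Lemma 3.1 and the estimate $W_v(\eta)\le\sum_ur_u^2\xi_u^2\le C\|\eta\|^2$. By (3.4), its value is $O(\min\{r_u,r_v\}^2)$ and its gradient is $O(\min\{r_u,r_v\})$. Its extension by zero therefore has a Lipschitz gradient. Hence so does $\beta_v$, and $\|\beta_v'\|\le Cr_v$.

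To check strong semismoothness at $\bar y\in\operatorname{ri}\tau$, put $m_u=k_u+\sum_{z\ne u}F_{uz}(r_z/r_u)$. Near $\bar y$ we distinguish two kinds of functions.

- For $u\in\tau$, the functions $r_u^2$ and $m_u$ have piecewise $C^2$ gradients.
- For $u,v\notin\tau$, the functions $r_u^2$, $r_u^2m_u$ and $f_{vu}m_u$ are $C^{1,1}$. By (3.1), they are homogeneous of degree two in $y-\bar y$.

In both cases the gradient is strongly semismooth at $\bar y$. The remaining summands

$$f_{vu}m_u=\frac{\delta^2r_v^4\,(r_u^2m_u)}{(\delta r_v^2+r_u^2)^2},\qquad u\in\tau\text{ or }v\in\tau,$$

are smooth functions of those listed. Thus $\beta_v'$ is strongly semismooth at $\bar y$.

*Assertion (a).* For $M\ge\rho$, the function $\beta_v/r_v^2-1$ and its derivatives with respect to $\log r$ are $O(\delta\kappa2^{\kappa d})$. Choose $\delta$ small enough. Then on each $\operatorname{ri}\tau$, the mapping $\log\ell\mapsto\log\sqrt\beta$ is the identity plus a bounded $C^1$ mapping with Lipschitz constant at most $1/2$. It is therefore a diffeomorphism.

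It follows that $h$ and $\tilde h=\sum_v\sqrt{\beta_v}\,e_v$ are continuous proper bijections of $\mathbb R^d$, hence homeomorphisms. Inside a maximal cone, $\tilde h'$ is bounded. Its determinant is bounded away from zero, by the logarithmic description just given. So $\tilde h^{-1}$ is Lipschitz on each maximal cone, and hence on $\mathbb R^d$. Since $\beta_v=\ell_v\circ h$,

$$\|y-y'\|\le C\max_v\big|\sqrt{\beta_v(y)}-\sqrt{\beta_v(y')}\big|\le C\|h(y)-h(y')\|^{1/2}.$$

*Assertion (b).* Let $\varphi''(y^k)\to A$, where $y^k\to\bar y$ and $y^k\notin\mathcal N$. We may assume that all $y^k$ lie in one maximal cone $\sigma\supset\tau$. If $\sigma=\tau$, then $A=0$, as required. Otherwise $J=\sigma\setminus\tau$ is a union of clusters for large $k$.

Let $\eta\in\operatorname{span}\tau$. By (3.1), $\xi_u=0$ for $u\in J$. For $u\in\tau$, the numbers $\xi_u$ are bounded and $w_u\to0$. Hence $W(\eta)\to0$. As $M$ is now fixed, Lemma 3.1 gives

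$$|\varphi''[\eta,\eta']|\le CW(\eta)^{1/2}W(\eta')^{1/2}\le CW(\eta)^{1/2}\|\eta'\|.$$

Thus $A\eta=0$.

On the subspace of Lemma 3.2, we have $W(\eta)\ge\alpha(1)\sum_{v\in J}\mu_vr_v^2\xi_v^2\ge\gamma\|\eta\|^2$. The restriction of $\varphi''(y^k)$ to this subspace is therefore uniformly nonsingular. Hence $\operatorname{rank}A\ge|J|=d-\dim\tau$, which proves (b). ∎

## 4 Semismooth Newton method for lifted polyhedral MPEC

Let $P$ be a nonempty polyhedron. The Minty parametrization

$$\Theta(y)=(\Pi_P(y),\ \Pi_P(y)-y)$$

is a piecewise affine homeomorphism of $\mathbb R^m$ onto $\Gamma$, with inverse $(a,b)\mapsto a-b$. Extend $\hat\Theta(y,t)=t\Theta(y/t)$ continuously to $t\ge0$.

Choose a complete simplicial fan in $\mathbb R^{m+1}$ such that $\{t\ge0\}$ is a union of cones on each of which $\hat\Theta$ is linear. A barycentric subdivision of a suitable hyperplane arrangement will do. Let $t_v$ be the last coordinate of $e_v$, and define

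$$\psi(y)=\frac1{D(y)}\sum_v\beta_v(y,1)\,\hat\Theta(e_v),\qquad D(y)=\sum_v\beta_v(y,1)\,t_v>0. \tag{4.1}$$

Only indices with $t_v\ge0$ occur in these sums.

Writing $\varpi(y,t)=y/t$, we have $\psi(y)=\Theta(\varpi(h(y,1)))$. Since $h$ is homogeneous, $\psi$ is invertible, with $\psi^{-1}(a,b)=\varpi(h^{-1}(a-b,1))$. By Proposition 3.1, $\psi$ is a semialgebraic lifting with a strongly semismooth derivative. It depends only on $P$ and the chosen fan, not on $f$ or $c$.

The nonempty sets $S_\tau=\{\Theta(y)\mid(y,1)\in\operatorname{ri}\tau\}$ partition $\Gamma$ into relatively open polyhedra. Let $\bar w=c(\bar x)\in S_\tau$, let $T$ be the subspace parallel to $S_\tau$, and put

$$a_v=\hat\Theta(e_v)-t_v\bar w .$$

The vectors $a_v$, $v\in\tau$, span $T$. For $v$ in the link of $\tau$ we have $a_v\notin T$, and $\Gamma$ contains all points of $\bar w+T+\mathbb R_+a_v$ near $\bar w$.

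We call $\bar x$ *nondegenerate*, relative to this partition, if for some $\bar\lambda$

$$\operatorname{im}c'(\bar x)+T=\mathbb R^{2m}, \tag{4.2}$$

$$f'(\bar x)=c'(\bar x)^{\mathrm T}\bar\lambda,\qquad\bar\lambda\in T^\perp,\qquad\langle\bar\lambda,a_v\rangle>0\ \text{ for all }v\text{ in the link of }\tau, \tag{4.3}$$

$$\langle Q\xi,\xi\rangle>0\quad\text{for all }\xi\ne0\text{ with }c'(\bar x)\xi\in T. \tag{4.4}$$

For $P=\mathbb R^m_+$ and the fan of orthants, these are exactly the three hypotheses of [8].

**Proposition 4.1** *If $\bar x$ is nondegenerate and $\bar y=\psi^{-1}(\bar w)$, then $\Phi$ vanishes and is BD-regular at $(\bar x,\bar y,\bar\lambda)$.*

**Proof.** We have $(\bar y,1)\in\operatorname{ri}\tau$ and

$$\psi(y)-\bar w=D(y)^{-1}\sum_v\beta_v(y,1)a_v .$$

For $v\notin\tau$, both $\beta_v$ and its gradient vanish at $(\bar y,1)$. Hence $\operatorname{im}\psi'(\bar y)\subset T$, and $\Phi(\bar x,\bar y,\bar\lambda)=0$. Put $Y=\{\eta\mid(\eta,0)\in\operatorname{span}\tau\}$. By Proposition 3.1(a), $\psi'(\bar y)$ maps $Y$ bijectively onto $T$.

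Take $\mu_v=\langle\bar\lambda,a_v\rangle$. By Corollary 2.1, every $A\in\mathcal H(\bar y,\bar\lambda)$ is $D(\bar y)^{-1}$ times the restriction to $\mathbb R^m\times\{0\}$ of a form described in Proposition 3.1(b). That form has $(\bar y,1)$ in its kernel. It follows that $\ker A=Y$.

Let $(\xi,\eta,\zeta)$ lie in the kernel of (2.2). Pairing the second block row with vectors of $Y$ gives $\zeta\in T^\perp$. That row then reduces to $A\eta=0$, so $\eta\in Y$. The third row gives $c'(\bar x)\xi=\psi'(\bar y)\eta\in T$. The first row then gives

$$\langle Q\xi,\xi\rangle=\langle\zeta,c'(\bar x)\xi\rangle=0 .$$

By (4.4), $\xi=0$, and hence $\eta=0$. Finally, $c'(\bar x)^{\mathrm T}\zeta=0$ and (4.2) give $\zeta=0$. ∎

The next proof follows the usual genericity argument, as in [16, 15].

**Proposition 4.2** *Let $f$ and $c$ be $C^\infty$. For almost all $(\omega_1,\omega_2)$, every local solution of (1.1) with the data $f-\langle\omega_1,\cdot\rangle$ and $c-\omega_2$ is nondegenerate.*

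**Proof.** It suffices to treat solutions whose constraint value lies in one cell $S=S_\tau$. By Sard's theorem, almost every $\omega_2$ is a regular value of $(x,w)\mapsto c(x)-w$ on $\mathbb R^n\times S$. This gives (4.2).

A local solution then has a unique multiplier $\bar\lambda\in T^\perp$, and the form in (4.4) is positive semidefinite. The optimality conditions on $\bar w+T+\mathbb R_+a_v$ give $\langle\bar\lambda,a_v\rangle\ge0$ for each $v$ in the link.

Consider the mapping

$$\Xi(x,w,\lambda)=\big(f'(x)-c'(x)^{\mathrm T}\lambda,\ c(x)-w\big)$$

on $\mathbb R^n\times S\times T^\perp$. Its domain and range have the same dimension. The class of $a_v$ modulo $T$ is nonzero and does not depend on $\bar w\in S$. So $\langle\lambda,a_v\rangle=0$ defines a hypersurface in the domain, whose image is null. Excluding these images gives (4.3).

If (4.4) fails, semidefiniteness gives $\xi\ne0$ with $c'(\bar x)\xi\in T$ and $Q\xi\in c'(\bar x)^{\mathrm T}T^\perp$. Then $\Xi'$ is singular. The critical values of $\Xi$ also form a null set. ∎

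Combining these two propositions with Theorem 2.1 gives our first main result.

**Theorem 4.1** *For every nonempty polyhedron $P$, the semialgebraic lifting (4.1) is generically BD-regular.*

*Let $f$ and $c$ be $C^2$, and let $\bar x$ satisfy (4.2)–(4.4). Then the iteration (2.1) is well defined for all starting points near $(\bar x,\bar y,\bar\lambda)$ and converges to that point superlinearly. The rate is quadratic if $f''$ and $c''$ are locally Lipschitz.*

Fast local methods that do not use liftings also exist. Piecewise SQP [11] selects a piece of the feasible set and solves a quadratic program. The method of [6] applies Newton's iteration to a discontinuous stationarity system of an MPCC. Theorem 4.1 differs in that a single equality-constrained $C^{1,1}$ problem represents the whole MPEC and is solved by the unmodified iteration (2.1). No independence of the inequalities defining $P$ is assumed.

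## 5 Obstructions to regularity

Let $P=K$ be a proper cone and let $\psi$ be a lifting. Translating $y$, we assume that $\psi(0)=0$. Then $\psi'(0)=0$, because $\psi$ takes its values in the pointed cone $K\times K^*$.

Put $\mathcal D=K^*\times K$. For $\lambda\in\operatorname{int}\mathcal D$, consider the test problem

$$\min\ \langle\lambda,x\rangle\quad\text{s.t.}\quad x\in\Gamma. \tag{5.1}$$

The origin is its sharp global minimizer, and $\lambda$ is the unique multiplier of the lifted problem. A matrix (2.2) at this solution is singular exactly when $A\in\mathcal H(0,\lambda)$ is singular.

The perturbations in Definition 1.2 only change $\lambda$ and translate $x$. To disprove generic regularity, it is therefore enough to find a nonempty open set of $\lambda$ for which (5.1) is irregular.

**Lemma 5.1** *The mappings $\psi(ty)/t^2$ converge locally uniformly, along some sequence $t\downarrow0$, to a lifting $\psi_0$.*

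*If $\psi$ is tame, then $\psi_0$ is tame and homogeneous of degree two. In that case $\langle\lambda,\psi_0\rangle''(y)\in\mathcal H(0,\lambda)$ whenever $\psi_0$ is $C^2$ near $y$.*

**Proof.** The rescaled mappings and their derivatives vanish at 0. On each bounded set and for small $t$, the derivatives share one Lipschitz constant. So a subsequence converges to a $C^{1,1}$ mapping $\psi_0$ with values in $\Gamma$. The Hölder condition gives $\|\psi_0(y)-\psi_0(y')\|\ge\gamma\|y-y'\|^2$.

For $w\in\Gamma$, the points $\psi^{-1}(t^2w)/t$ are bounded. Any accumulation point along the subsequence is mapped to $w$ by $\psi_0$. Thus $\psi_0$ is a lifting.

In the tame case the whole family converges, which gives tameness and homogeneity of the limit. The last assertion holds at generic $y$ by Lemma 2.1. It extends to the other $C^2$ points because $\mathcal H(0,\lambda)$ is closed. ∎

### 5.1 Nonpolyhedral cones

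The obstruction comes from the function $s^2t^2$, which is nonnegative but has an indefinite Hessian wherever it is positive. A curved part of the boundary forces this function to appear in every tame lifting.

**Proposition 5.1** *Let $K$ be a nonpolyhedral proper cone and $\psi$ a tame lifting. Then $\mathcal H(0,\lambda)$ contains a singular matrix for all $\lambda$ in a nonempty open subset of $\operatorname{int}\mathcal D$.*

**Proof.** By Lemma 5.1, we may assume that $\psi$ is homogeneous of degree two. It then suffices to find singular Hessians of $\varphi_\lambda$ at points near which $\psi$ is $C^2$. The cones $K$ and $K^*$ are tame, since $\Gamma$ is. Below, "smooth" means $C^k$ for a fixed large $k$.

*Step 1: a curved manifold in $K$.* The smooth part of the boundary of $K^*$ is dense in that boundary and has finitely many components. If its unit inner normal $\nu$ were constant on each component, $K^*$ would be polyhedral. Hence there is a small open piece $S$ of the boundary on which $\nu$ has constant rank $g\ge1$, and for which

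$$E=\{t\nu(b)\mid t>0,\ b\in S\}\subset K$$

is a smooth tame manifold of dimension $g+1$.

For $a\in E$, let $N_a$ be the normal space to $E$ at $a$, and let $F_a=K^*\cap a^\perp$. For $b\in F_a$, the function $\langle b,\cdot\rangle$ attains its minimum over $E$ at $a$. Since $a$ itself is tangent to $E$, we get $F_a=K^*\cap N_a$. The cone $F_a$ contains a fiber of $\nu$, of dimension $m-1-g=\dim N_a$. Thus $F_a$ spans $N_a$.

For $b\in N_a$, let $\mathrm{II}_b$ be the Hessian at $a$ of the restriction of $\langle b,\cdot\rangle$ to $E$. It is linear in $b$. For $b\in F_a$ it is positive semidefinite and annihilates $a$.

Take a curve $b(t)$ in $S$ and differentiate the identity $\langle b(t),\frac{d}{dt}\nu(b(t))\rangle=0$. This gives $\mathrm{II}_b[\nu'\dot b,\nu'\dot b]=-\langle\dot b,\nu'\dot b\rangle$ at $\nu(b)$. The operator $\nu'$ is self-adjoint and has rank $g$, so $\mathrm{II}_b$ has rank $g$ for $b$ in the fiber. A small multiple of such a $b$ can be subtracted from any point of $\operatorname{ri}F_a$ without leaving $F_a$. Consequently,

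$$\mathrm{II}_b\succeq0\ \text{ and }\ \ker\mathrm{II}_b=\mathbb Ra\qquad\text{for all }b\in\operatorname{ri}F_a. \tag{5.2}$$

*Step 2: the expansion transversal to $E$.* Replace $E$ by an open tame piece on which $a\mapsto\psi^{-1}(a,0)$ and $a\mapsto p'(\psi^{-1}(a,0))$ are smooth. Then $Y=\psi^{-1}(E\times\{0\})$ is a smooth manifold, and $p$ maps it diffeomorphically onto $E$.

Let $y\in Y$. Since $K^*$ is pointed, $q'(y)=0$. For $b\in F_{p(y)}$, the function $\langle b,p\rangle$ is minimal at $y$. Hence $\operatorname{im}p'(y)=T_{p(y)}E$, and $Z_y=\ker p'(y)$ is a complement of $T_yY$. By the inverse function theorem, there is locally a smooth tame retraction $\pi$ onto $Y$ with $w-\pi(w)\in Z_{\pi(w)}$.

For $y\in Y$ and $s>0$, consider the mappings

$$R_{s,y}(z)=s^{-2}\big(\psi(y+sz)-\psi(y)-s\psi'(y)z\big).$$

They have uniformly Lipschitz derivatives and depend continuously on $y$. By tameness, for each $y$ they converge uniformly on the unit ball as $s\downarrow0$.

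For each $j$, the closed sets

$$\{y\in Y\mid\|R_{s,y}-R_{s',y}\|_\infty\le1/j\ \text{ for all }s,s'\le1/k\},\qquad k=1,2,\dots,$$

cover $Y$. By Baire's theorem there is a point $\bar y$ which, for every $j$, is interior to one of them. Then

$$R_{s,y}\to R=(R_p,R_q)\quad\text{locally uniformly as }(s,y)\to(0,\bar y). \tag{5.3}$$

The limit $R$ is tame, $C^{1,1}$, and homogeneous of degree two.

Write $a=p(\bar y)$, $F=F_a$, $N=N_a$ and $Z=Z_{\bar y}$. Let $F^*$ be the dual of $F$ within $N$. On $Z$, the mapping $\tilde R=(\Pi_NR_p,R_q)$ has three properties.

- *Its values lie in $F^*\times F$.* This follows by passing to the limit in $p\in K$, $q\in K^*$ and $\langle p,q\rangle=0$.
- *It vanishes only at 0.* If $\tilde R(z)=0$, then $\psi(\bar y+sz)$ is at distance $o(s^2)$ from $E\times\{0\}$. By the Hölder condition, $\bar y+sz$ is at distance $o(s)$ from $Y$. So $z\in T_{\bar y}Y\cap Z=\{0\}$.
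- *Its range contains $\{0\}\times F$.* For $b\in F$, write $\psi^{-1}(a,s^2b)=\bar y+sz_s$. The vectors $z_s$ are bounded by the Hölder condition. Any accumulation point $z$ lies in $Z$ and satisfies $\tilde R(z)=(0,b)$.

*Step 3: transversal directions of positive curvature.* The linear function $b\mapsto\operatorname{tr}\mathrm{II}_b$ is positive on $\operatorname{ri}F$. By Straszewicz's theorem, it is positive at some $b_0$ that generates an exposed ray of $F$. Let $\mu_0\in F^*$ expose this ray, with $\mu_0=0$ if $F$ is itself a ray. Fix $b_1\in\operatorname{ri}F$, and put

$$\phi_\mu(z)=\langle b_1,R_p(z)\rangle+\langle\mu,R_q(z)\rangle,\qquad z\in Z .$$

This function depends on $\mu$ only through $\Pi_N\mu$.

By Step 2, the minimum of $\phi_{\mu_0}$ on the unit sphere of $Z$ is zero. At every minimizer, $R_q$ is a positive multiple of $b_0$. Also, $\phi_\mu$ is positive on the sphere whenever $\mu\in\operatorname{int}K$.

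Since $F=K^*\cap N$, the cone $F^*$ is the closure of $\Pi_NK$. Choose $\mu\in\operatorname{int}K$ with $\Pi_N\mu$ close to $\mu_0$. Then $\phi_\mu$ attains its minimum $\gamma>0$ on the sphere at a point $z_*$ with $\operatorname{tr}\mathrm{II}_{R_q(z_*)}>0$.

By homogeneity, $z_*$ minimizes $\phi_\mu-\gamma\|\cdot\|^2$ on $Z$. Lemma 2.2 and tameness give a nonempty open ball $O\subset Z$ on which $\phi_\mu$ is $C^2$ and

$$\phi_\mu''(z)\succ0,\qquad \mathrm{II}_{R_q(z)}\ne0. \tag{5.4}$$

*Step 4: two limits.* For $\theta\in T_{\bar y}Y$ and $z\in O$, put

$$w(s)=\bar y+\delta\theta+sz,\qquad\delta=s^{3/4}.$$

Thus $s=o(\delta)$ and $\delta^2=o(s)$. We have $\pi(w)=\bar y+\delta\theta+O(\delta^2)$, so $(w-\pi(w))/s\to z$. By (5.3),

$$\psi(w)=\big(p(\pi(w)),0\big)+s^2R(z)+o(s^2). \tag{5.5}$$

For $\varphi=\varphi_{(b_1,\mu)}$, this gives

$$s^{-2}(\varphi-\varphi\circ\pi)(w)\to\phi_\mu(z). \tag{5.6}$$

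Now let $b_s=q(w)/s^2\in K^*$, so that $b_s\to R_q(z)$. The function $\langle b_s,\cdot\rangle$ is nonnegative on $E$, and its derivatives in a chart near $a$ are bounded uniformly in $s$. Its value at $p(\pi(w))$ is $O(s^2)$, by (5.5) and $\langle b_s,p(w)\rangle=0$. Nonnegativity implies that its gradient along $E$ at that point is $O(s)$. Taylor's formula, from $p(\pi(w))$ to $a$, gives

$$\langle b_s,a\rangle=O(s^2)+O(s\delta)+\tfrac12\delta^2\,\mathrm{II}_{R_q(z)}[p'(\bar y)\theta,p'(\bar y)\theta]+o(\delta^2).$$

Therefore

$$(s\delta)^{-2}\varphi_{(0,a)}(w)\to u(\theta,z):=\tfrac12\mathrm{II}_{R_q(z)}[p'(\bar y)\theta,p'(\bar y)\theta]. \tag{5.7}$$

Apply Lemma 2.1 to (5.6) and (5.7), in the variables $(\theta,z)$. By (5.4), we can fix a generic pair with $u(\theta,z)>0$. For this pair, both limits may be differentiated twice, and $\psi$ is $C^2$ near $w(s)$ for all small $s$.

*Step 5: the change of inertia.* Use the splitting $T_{\bar y}Y\oplus Z$. From (5.6) and $s=o(\delta)$, we obtain

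$$\varphi''(w(s))\to\mathrm{II}_{b_1}[p'(\bar y)\,\cdot,\,p'(\bar y)\,\cdot]\ \oplus\ \phi_\mu''(z).$$

By (5.2) and (5.4), this limit is positive semidefinite with kernel $\mathbb R\bar y$.

Take $b_2\in\operatorname{int}K^*$. The Hessians of $\langle b_2,p\rangle$ at $w(s)$ are bounded and tame in $s$, so they converge. By Euler's identity, the limiting form takes the value $2\langle b_2,a\rangle>0$ at $\bar y$. Hence, for small $\epsilon>0$, the vector $\lambda_*=(b_1+\epsilon b_2,\mu)\in\operatorname{int}\mathcal D$ satisfies

$$\lim_{s\downarrow0}\varphi_{\lambda_*}''(w(s))\succ0. \tag{5.8}$$

On the other hand,

$$u\big((1+t)\theta,(1-t)z\big)=(1-t^2)^2u(\theta,z),$$

so $u''(\theta,z)$ has a negative eigenvalue. By (5.7), so does $\varphi_{(0,a)}''(w(s))$ for every small $s$. The same relation shows that $\varphi_{(0,a)}''(w(s))=O(\delta^2)$.

Fix a small $s_1$. Then fix $t>0$ so small that, for

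$$\lambda_0=(0,a)+t\lambda_*\in\operatorname{int}\mathcal D,$$

the matrix $\varphi_{\lambda_0}''(w(s_1))$ has a negative eigenvalue. By (5.8), the matrix $\varphi_{\lambda_0}''(w(s_2))$ is positive definite for some $s_2\in(0,s_1)$.

Both properties persist for all $\lambda$ near $\lambda_0$. For each such $\lambda$, the smallest eigenvalue of $\varphi_\lambda''(w(s))$ is continuous on $[s_2,s_1]$ and changes sign there. It therefore vanishes at some point. ∎

Together with Theorem 4.1, this proves the following.

**Theorem 5.1** *A proper cone has a tame, generically BD-regular lifting if and only if it is polyhedral.*

### 5.2 Nonsimplicial cones

The last result needs no tameness. It is reminiscent of the theorem that a proper cone with an isotone metric projection is a lattice cone [7], although here the parametrization is arbitrary.

**Theorem 5.2** *A proper cone has a generically CD-regular lifting if and only if it is simplicial.*

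**Proof.** Let $K$ be simplicial. A linear change of the data reduces the question to $K=\mathbb R^m_+$. Use the lifting (1.3), and Proposition 4.2 with the fan of orthants. At a nondegenerate solution, each matrix in the Clarke Jacobian has the block form (2.2) with a diagonal matrix $A$. The diagonal entries are positive where $\bar y_i=0$, and zero elsewhere. The last paragraph of the proof of Proposition 4.1 shows that the matrix is nonsingular. This is essentially the argument of [8].

Conversely, let $\psi$ be generically CD-regular. Then $\operatorname{conv}\mathcal H(0,\lambda)$ consists of nonsingular matrices for a dense set of $\lambda\in\operatorname{int}\mathcal D$. By Lemma 2.2, this convex set contains a positive semidefinite matrix. All its elements are therefore positive definite, and $\varphi_\lambda$ is convex near 0.

Replace $\psi$ by the lifting $\psi_0$ of Lemma 5.1. Now $\varphi_\lambda$ is convex on all of $\mathbb R^m$ for these $\lambda$, and by continuity for every $\lambda\in\mathcal D$. In other words, $p$ is convex in the order defined by $K$, and $q$ is convex in the order defined by $K^*$.

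Let $a$ generate an extreme ray of $K$. By extremality, the set $p^{-1}(\mathbb R_+a)$ is convex. It contains the nonempty open set $q^{-1}(\operatorname{int}K^*)$, on which $p=0$, so its interior is dense in it. It also contains a point where $p=a$. Hence it has an interior point $y_a$ with $p(y_a)\ne0$.

The linearization of $p$ at $y_a$ has the form $l_a(y)a$, where $l_a$ is affine and $l_a(y_a)>0$. Convexity gives

$$p(y)-l_a(y)\,a\in K\qquad\text{for all }y. \tag{5.9}$$

In the same way, each generator $b$ of an extreme ray of $K^*$ has an affine function $l_b$, positive somewhere, such that $q(y)-l_b(y)\,b\in K^*$ for all $y$.

Suppose that $\langle a,b\rangle>0$. At a point where both $l_a$ and $l_b$ are positive, we would have

$$0=\langle p,q\rangle\ge l_al_b\langle a,b\rangle>0 .$$

So the nonempty sets $\{l_a>0\}$ and $\{l_b>0\}$ are disjoint. They must be open half-spaces with opposite normals.

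If another extreme generator $a'$ also satisfies $\langle a',b\rangle>0$, then $\{l_a>0\}$ and $\{l_{a'}>0\}$ are nested. Say the first is contained in the second. By (5.9),

$$p(y_a)-l_{a'}(y_a)\,a'\in K,\qquad l_{a'}(y_a)>0 .$$

Since $p(y_a)$ lies on the extreme ray of $a$, so does $a'$.

Thus each extreme ray of $K^*$ pairs positively with at most one extreme ray of $K$. Choose $m$ linearly independent extreme generators of $K^*$. Every extreme ray of $K$ pairs positively with at least one of them. So $K$ has at most $m$ extreme rays, and it is simplicial. ∎

## 6 Concluding Remarks

For liftings in the sense of Definition 1.1, proper cones fall into three classes. Simplicial cones admit generically CD-regular liftings. The other polyhedral cones admit generically BD-regular liftings, but no generically CD-regular ones. Nonpolyhedral cones admit no tame lifting of either kind. The positive result on BD-regularity covers variational inequalities over all polyhedra.

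The construction is an existence result. The fan may have exponentially many cones, the constants are large, and we make no claim of practical efficiency. Nondegeneracy in Section 4 refers to the chosen subdivision, so solutions on its artificial walls are among the exceptions removed by perturbation. We also do not claim that $\|\Phi\|^2$ is differentiable, as it is for (1.3).

The negative results concern regularity of the Lagrange system. They leave room for methods that need only semismoothness and an error bound, such as the one in [1]. Whether tameness can be omitted from Theorem 5.1 remains open.

## References

[1] Charisopoulos V. and Davis D. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[2] Crandall M.G., Ishii H., and Lions P.-L. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27 (1992), 1–67.

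[3] van den Dries L. *Tame Topology and O-minimal Structures.* Cambridge: Cambridge Univ. Press, 1998.

[4] Facchinei F. and Pang J.-S. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* New York: Springer-Verlag, 2003.

[5] Gromov M. *Partial Differential Relations.* Berlin: Springer-Verlag, 1986.

[6] Harder F., Mehlitz P., and Wachsmuth G. Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method. *SIAM J. Optim.* 31 (2021), 1459–1488.

[7] Isac G. and Németh A.B. Every generating isotone projection cone is latticial and correct. *J. Math. Anal. Appl.* 147 (1990), 53–62.

[8] Izmailov A.F., Pogosyan A.L., and Solodov M.V. Semismooth Newton method for the lifted reformulation of mathematical programs with complementarity constraints. *Comput. Optim. Appl.* 51 (2012), 199–221.

[9] Levin E., Kileel J., and Boumal N. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

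[10] Lieberman G.M. Regularized distance and its applications. *Pacific J. Math.* 117 (1985), 329–352.

[11] Luo Z.-Q., Pang J.-S., and Ralph D. *Mathematical Programs with Equilibrium Constraints.* Cambridge: Cambridge Univ. Press, 1996.

[12] Ohmoto T. and Shiota M. $C^1$-triangulations of semialgebraic sets. *J. Topol.* 10 (2017), 765–775.

[13] Pawłucki W. Strict $C^p$-triangulations – a new approach to desingularization. *J. Eur. Math. Soc.* 26 (2024), 3863–3909.

[14] Qi L. Convergence analysis of some algorithms for solving nonsmooth equations. *Math. Oper. Res.* 18 (1993), 227–244.

[15] Scholtes S. and Stöhr M. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Math. Oper. Res.* 26 (2001), 851–863.

[16] Spingarn J.E. and Rockafellar R.T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4 (1979), 425–430.

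[17] Stein O. Lifting mathematical programs with complementarity constraints. *Math. Program.* 131 (2012), 71–94.
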